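\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{myprop}{Proposition}

\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle}
\def\pen{{\mathrm{pen}}}
\def\Pen{{\mathrm{Pen}}}
\def\tr{{\mathrm{tr}}}

\title{An exponential gap between penalised likelihood estimates and posteriors in partial correlation based Gaussian graph selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Penalties and priors on partial correlations allow a Gaussian graphical model to be selected without regard to units of measurement. When the dimension $p$ exceeds the sample size $n$ by at least two, the penalised likelihood only has a maximiser if the diagonal of the precision matrix is penalised too. This paper shows that the required penalty ruins graph selection, and that a posterior distribution avoids the problem. Take any scale invariant penalty that is finite, symmetric and non-decreasing in the absolute partial correlations, tuned in any way. If $n$ is large but at most $(1-\epsilon)p$, there is a well conditioned forest, with edge strengths depending only on $\epsilon$, on which with high probability a global maximiser either does not exist or gets order $p$ edges wrong. In contrast, for $n \leq p$, a scale invariant spike and slab prior with a suitable polynomially small edge probability gives a posterior that concentrates on the true graph from order $\beta^{-2}\log p$ observations, where $\beta$ is the smallest non-zero absolute partial correlation. This order is optimal. The result assumes standard row sum bounds on the true correlation matrix and inverse Fisher information. It needs no irrepresentability or decomposability, and the prior restricts neither the graph nor the eigenvalues.
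\end{abstract}

This paper considers selection of the graph of a $p$-dimensional Gaussian precision matrix $\Theta=(\theta_{ij})$ by methods that act on the partial correlations $\Delta_{ij}=-\theta_{ij}/\sqrt{\theta_{ii}\theta_{jj}}$. Given a sample covariance matrix $S$ from $n$ observations, a penalised likelihood estimate is a global maximiser, over positive definite (PD) matrices, of
\begin{equation}\label{eq:penlike}
l_\Pen(\Theta\mid S)=\log\det\Theta-\tr(S\Theta)-\sum_{i=1}^p\pen_D(\theta_{ii})-P\big((\abs{\Delta_{ij}})_{i<j}\big).
\end{equation}
The main case is a separable penalty $P=\sum_{i<j}\pen(\Delta_{ij})$. When $\pen_D(x)=c\log x$ the selected graph does not depend on the units of the variables, and we call the penalty \emph{scale invariant}. The partial correlation graphical lasso (PCGLASSO) of \citet{CRS} is of this form, as is the $L_0$ penalty. \citet{Bogdan} study selection consistency of the PCGLASSO for fixed $p$. Spike and slab methods on partial correlations are used by \citet{Jewson} and \citet{Arenaza}.

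For $n<p$ the matrix $S$ is singular and a maximiser need not exist. \citet{CM} proved that the PCGLASSO exists with probability 1 when $1-\mathrm{rank}(S)/p<c<1$. \citet{Carter} gave tail conditions for existence under general separable penalties, and for propriety of the corresponding posteriors. That paper proposes a minimal diagonal penalty as the way to bring weak off-diagonal penalties to high dimensions, and it anticipates that partial correlation based penalties cannot do without one. \citet{Carter26} notes that such a penalty inflates the estimated variances.

Existence and propriety matter because one hopes to learn a sparse graph from far fewer than $p$ observations. Here we ask whether the estimates that exist, and the posteriors that are proper, actually do so. The two answers are very different. Over the same class of sparse, well conditioned models in arbitrary units, estimates of the form \eqref{eq:penlike} need almost $p$ observations, while a posterior based on a prior of the same form needs order $\log p$.

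Section \ref{sec:summary} summarises and discusses the results, and Section \ref{sec:bg} gives the assumptions and notation. Section \ref{sec:diag} finds the diagonal penalty that existence requires, and Section \ref{sec:select} finds its effect on the selected graph. Section \ref{sec:Bayes} treats the posterior. Section \ref{sec:PD} shows that penalised likelihood succeeds once $n\geq p$.

\section{Summary of results and discussion}\label{sec:summary}

Throughout, $\pen_D$ is continuous and non-decreasing. The function $P$ is finite, symmetric in its arguments and non-decreasing in each of them. The model class $\mathcal M(\kappa,\beta)$, defined in Section \ref{sec:bg}, requires non-zero partial correlations to be at least $\beta$ in absolute value and bounds two row sum norms by $\kappa$. It leaves the variances arbitrary.

\subsection{Penalised likelihood estimates}

If $n\leq p-2$ then, with probability 1, an estimate can only exist when (Proposition \ref{prop:exist})
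$$\inf_{x\geq1}\ \pen_D(x)-(1-n/p)\log x>-\infty.$$
This is so however fast $P$ grows as the partial correlations approach $\pm1$.

Now let $n_0(\epsilon)\leq n\leq(1-\epsilon)p$. There is a forest in $\mathcal M(3,10^{-4}\epsilon^2)$ on which, with high probability, every scale invariant estimate that exists has at least $\lfloor p/5\rfloor/4$ wrong edges (Theorem \ref{thm:fail}). The statement holds for all $c$ and $P$ at once, so no method of tuning helps. Any other fixed $\pen_D$ fails on the same forest for some choice of units. The threshold $n/p=1$ cannot be raised: for $n\geq p$ and $n\gtrsim\beta^{-2}\log n$, an $L_0$ penalty recovers the graph throughout $\mathcal M(\kappa,\beta)$ (Proposition \ref{prop:L0}).

For $p\gg n$ the failure is not special to one model. Suppose a scale invariant estimate has maximum degree at most $d$, and the sample correlations $r_{ij}$ are within $\mu/(2d)$ of a correlation matrix with eigenvalues at least $\mu$. Then (Theorem \ref{thm:marginal})
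$$\max_{\text{pairs not selected}}\abs{r_{ij}}\ \leq\ \min_{\text{pairs selected}}\abs{r_{ij}}+\frac{64d^2}{\mu^3}\,\frac np.$$
So, up to this error, a sparse graph selected by penalising partial correlations is a thresholding of the \emph{marginal} correlations.

\subsection{Bayesian posteriors}

Give each $\theta_{ii}$ the prior $d\theta_{ii}/\theta_{ii}$, and give each $\Delta_{ij}$ a point mass at 0 mixed with a uniform slab of relative height $N^{-a}$, where $N=\max\{n,p\}$. The posterior is proper with probability 1 for every $n\geq1$ (Proposition \ref{prop:proper}). For a model in $\mathcal M(\kappa,\beta)$ it concentrates on the true graph once (Theorem \ref{thm:Bayes})
$$a\geq C_0,\qquad n\geq C_0\,a\,\beta^{-2}\log N,$$
where $C_0$ depends only on $\kappa$. For fixed $a$ and $n\leq p$ this is the optimal order, since locating even one edge of strength $\beta$ takes order $\beta^{-2}\log p$ observations by Fano's inequality \citep[see][]{WWR}.

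\subsection{Discussion}

The prior above corresponds to \eqref{eq:penlike} with an $L_0$ penalty and $c=2/n$. When $2/n<1-n/p$ it therefore has no maximum a-posteriori estimate. The likelihood has unbounded ridges along the null space of $S$. To obtain a maximiser, the diagonal penalty has to flatten all of them. The posterior only needs them to carry little mass, and they do.

Theorem \ref{thm:Bayes} may also be compared with earlier theory for posteriors based on the Gaussian likelihood. \citet{BG} and \citet{Sagar} prove contraction at the Frobenius rate $\{(p+s)\log p/n\}^{1/2}$ for graphs with $s$ edges, which is small only if $n\gg p$. \citet{Niu} and \citet{LeeCao} prove selection consistency for priors on decomposable graphs. We know of no earlier result giving exact selection for a prior on all graphs when both $p$ and $s$ are far larger than $n$. Our conditions on the model are of the kind used by \citet{Ravikumar}, without their irrepresentability condition. \citet{LW} obtain selection without irrepresentability by non-convex penalised likelihood under a spectral norm constraint.

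The negative results have a definite scope. They concern global maximisers, and do not rule out a good local maximiser when the estimate does not exist. They do not cover hard constraints on degrees or eigenvalues, penalties on further quantities such as those in \citet{Carter26}, or a non-logarithmic $\pen_D$ applied after standardising the data. For a non-logarithmic $\pen_D$, the unfavourable units may be extreme. The practical message is that when $p>n$ one should consider these alternatives, or the posterior, in preference to raising $c$ until the estimate exists. On the Bayesian side, the required exponent $a$ depends on $\kappa$, and we make no claim about the cost of computing the posterior.

\section{Background and notation}\label{sec:bg}

Let $X_1,\dots,X_n$ be independent $N_p(0,\Sigma^*)$ vectors, with $\Theta^*=(\Sigma^*)^{-1}$ and $S=(s_{ij})=\frac1n\sum_k X_kX_k^\top$. The graph of $\Theta$ is the set of pairs $i<j$ with $\theta_{ij}\neq0$, and $G^*$ is the graph of $\Theta^*$. A \emph{wrong edge} of a graph $G$ is an element of the symmetric difference of $G$ and $G^*$.

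For a matrix $M$ we write $\norm M$, $\norm M_F$, $\norm M_\infty$ and $\abs M_{\max}$ for the spectral norm, Frobenius norm, largest absolute row sum and largest absolute entry. We also write $\ip{M}{M'}=\tr(MM')$ for symmetric matrices.

Let $\Delta$ be the matrix of partial correlations with zero diagonal and let $R=I-\Delta$, which is $\Theta$ rescaled to have unit diagonal. With $r_{ij}=s_{ij}/\sqrt{s_{ii}s_{jj}}$ and $\xi_i=\sqrt{s_{ii}\theta_{ii}}$, the log-likelihood is
\begin{equation}\label{eq:like}
\begin{split}
l(\Theta\mid S)&=\log\det\Theta-\tr(S\Theta)\\
&=\log\det R+\sum_i\big(\log\theta_{ii}-\xi_i^2\big)+\sum_{i\neq j}\Delta_{ij}r_{ij}\xi_i\xi_j.
\end{split}
\end{equation}
In \eqref{eq:penlike}, $\pen_D:(0,\infty)\to\mathbb R$ is continuous and non-decreasing. The function $P:[0,1)^{p(p-1)/2}\to\mathbb R$ is invariant under permutations of its arguments and non-decreasing in each. It need not be separable, continuous or bounded. Both functions may depend on $n$ and $p$. If $\pen_D(x)=c\log x$, then rescaling the variables and $\Theta$ together changes $l_\Pen$ by a constant, so the graphs of the maximisers are unchanged.

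Let $\Sigma_0$ be the correlation matrix of $\Sigma^*$. Let $\mathcal H$ be the principal submatrix of $\Sigma_0\otimes\Sigma_0$ indexed by the ordered pairs $(i,j)$, including the diagonal, with $\theta^*_{ij}\neq0$. For $\kappa\geq1$ and $0<\beta<1$, we say $\Theta^*\in\mathcal M(\kappa,\beta)$ if
$$\norm{\Sigma_0}_\infty\leq\kappa,\qquad\norm{\mathcal H^{-1}}_\infty\leq\kappa,\qquad\abs{\Delta^*_{ij}}\geq\beta\ \text{ on every edge of }G^*.$$
For example, if $\norm{\Sigma_0}_\infty\leq5/4$ then $\norm{\mathcal H-I}_\infty\leq9/16$, so the first two conditions hold with $\kappa=3$.

Two known results will be used. Write $\bar M=(\Sigma^*)^{1/2}M(\Sigma^*)^{1/2}$. For fixed symmetric $M$ and $t>0$, the tail bound for Gaussian quadratic forms \citep{LM,BLM} gives
\begin{equation}\label{eq:chaos}
\mathbb P\Big(\ip{\Sigma^*-S}{M}>2\norm{\bar M}_F\sqrt{t/n}+2\norm{\bar M}\,t/n\Big)\leq e^{-t}.
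\end{equation}
The second is the bound of \citet{Warren}, in the form that allows zero signs \citep{Alon}. If $L\geq j$, then $L$ real polynomials of degree at most $p$ in $j$ variables take at most $(8epL/j)^j$ sign vectors in $\{-,0,+\}^L$.

\section{Diagonal penalty}\label{sec:diag}

We first show that the off-diagonal penalty gives no help with existence. For $n\leq p-2$ this confirms the expectation in \citet[Section 7.6]{Carter}, and the numerical evidence of \citet{CM} that their bound on $c$ is tight. The proof is the non-existence argument of \citet{Carter}, applied to the whole null space of $S$.

\begin{myprop}\label{prop:exist}
Let $n\leq p-2$. With probability 1 the following holds for all $\pen_D$ and $P$. If a maximiser of \eqref{eq:penlike} exists, then $\pen_D(x)-(1-n/p)\log x$ is bounded below on $[1,\infty)$. In particular a scale invariant estimate can only exist when $c\geq1-n/p$.
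\end{myprop}
\begin{proof}
Let $K$ be the orthogonal projection onto the null space of $S$. With probability 1, any $n$ columns of the $n\times p$ data matrix are linearly independent. Then $K$ has rank $p-n$, and no non-zero vector in the range of $S$ has $p-2$ zero entries. So every $2\times2$ principal submatrix of $K$ is PD.

The partial correlations of $I+tK$ are at most $\max_{i<j}\abs{K_{ij}}/\sqrt{K_{ii}K_{jj}}<1$ in absolute value. Hence $P$ is bounded above along this path, say by $P_0$. The diagonal entries are at most $1+t$, so
$$l_\Pen(I+tK\mid S)\geq(p-n)\log(1+t)-\tr(S)-p\,\pen_D(1+t)-P_0.$$
If a maximiser exists, the right side is bounded above over $t\geq0$.
\end{proof}

Although nothing is assumed about the smoothness of the penalties, monotonicity gives one-sided optimality conditions.

\begin{lemma}\label{lem:first}
At any maximiser of \eqref{eq:penlike},
\begin{align}
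\Delta_{ij}(R^{-1})_{ij}&\leq\Delta_{ij}r_{ij}\xi_i\xi_j&&\text{for all }i\neq j,\label{eq:off}\\
\xi_i^2-\sum_{j}\Delta_{ij}r_{ij}\xi_i\xi_j&\leq1&&\text{for all }i.\label{eq:diag}
\end{align}
If $\pen_D(x)=c\log x$, then the left side of \eqref{eq:diag} equals $1-c$, and $c<1$.
\end{lemma}
\begin{proof}
In the coordinates $\Delta_{ij}$ and $\log\theta_{ii}$, the derivatives of \eqref{eq:like} are $2\{r_{ij}\xi_i\xi_j-(R^{-1})_{ij}\}$ and $1-\xi_i^2+\sum_j\Delta_{ij}r_{ij}\xi_i\xi_j$. Decreasing $\abs{\Delta_{ij}}$ or $\theta_{ii}$ does not increase the penalty, so it cannot increase $l$. This gives both inequalities. For the logarithmic penalty the second derivative must equal $c$. Summing over $i$ then gives $p(1-c)=\tr(S\Theta)>0$.
\end{proof}

\section{Graph selection by penalised likelihood}\label{sec:select}

Both results of this section come from moving a partial correlation from a selected pair to an unselected pair, with the diagonal held fixed. This leaves the penalty unchanged, whatever $P$ is. At a maximiser it therefore cannot increase the likelihood.

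\subsection{Fewer observations than variables}

\begin{theorem}\label{thm:fail}
For each $\epsilon\in(0,1)$ there is an $n_0$ such that the following holds when $n_0\leq n\leq(1-\epsilon)p$. Let $b=\lfloor p/5\rfloor$. For each $\pen_D$ there is a $\Theta^*\in\mathcal M(3,10^{-4}\epsilon^2)$, whose graph is a forest, such that with probability at least $1-e^{-b/8}$, for every $P$, every maximiser of \eqref{eq:penlike} has at least $b/4$ wrong edges.

Only the variances of the model depend on $\pen_D$. For scale invariant penalties the variances are arbitrary and the conclusion holds simultaneously for all $c$.
\end{theorem}
\begin{proof}
Take $n_0\geq2/\epsilon$, so that Proposition \ref{prop:exist} applies. We may then assume that $\pen_D(x)-\epsilon\log x$ is bounded below on $[1,\infty)$, since otherwise there is no maximiser. So $\pen_D(x)-\frac\epsilon2\log x$ attains its minimum over $[1,\infty)$ at some $x_0$, and
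\begin{equation}\label{eq:x0}
\pen_D(x)-\pen_D(x_0)\geq\tfrac\epsilon2\log(x/x_0)\qquad\text{for all }x\geq x_0.
\end{equation}
Every scale invariant penalty that has a maximiser satisfies \eqref{eq:x0} with $x_0=1$. The model and event below depend on $\pen_D$ only through $x_0$, so the last claim of the theorem will follow by rescaling.

\emph{The model.} Take $b$ independent copies of the following five variables, and let any remaining variables be independent. Variables $1,2,3$ form a Markov chain with correlation $\sqrt\epsilon/8$ between neighbours and common variance $\sigma^2=(1-\epsilon/6)/x_0$. Variables $4,5$ are independent of these and have correlation $10^{-4}\epsilon^2$ and variance $2\sigma^2$. Since $\norm{\Sigma_0}_\infty\leq5/4$, the model is in $\mathcal M(3,10^{-4}\epsilon^2)$.

The population moments satisfy the strict inequalities
\begin{enumerate}[label=(\alph*)]
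\item $0<r_{12},r_{23},r_{13}<\sqrt\epsilon/4$,
\item $1-\epsilon/4<x_0s_{22}<1-\epsilon/12$,
\item $0<12\,r_{45}<r_{13}-(1-\epsilon/12)r_{12}r_{23}$,
\item $s_{ii}+2s_{45}<s_{jj}<3s_{ii}$ for $i\in\{1,3\}$ and $j\in\{4,5\}$.
\end{enumerate}
Call a copy good if its sample correlations, and its ratios of sample to population variances, are within a small tolerance of their population values. Choose the tolerance, depending only on $\epsilon$, so that (a)--(d) hold for the chain of any good copy together with the pair of any good copy. For $n_0$ large, each copy is good with probability at least $3/4$. By Hoeffding's inequality, at least $b/2$ copies are good with probability at least $1-e^{-b/8}$.

Suppose a maximiser has fewer than $b/4$ wrong edges. These touch fewer than $b/2$ components of $G^*$. So some good chain $1,2,3$ and some good pair $4,5$ are components of the selected graph, with the correct edges. We derive a contradiction.

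\emph{Size of the estimates.} Write $u=\Delta_{12}$, $v=\Delta_{23}$, $z=\Delta_{45}$ and $h=1-u^2-v^2$. The corresponding entries of $R^{-1}$ are $u/h$, $v/h$ and $z/(1-z^2)$. By \eqref{eq:off},
\begin{equation}\label{eq:uvz}
0<u\leq h\,r_{12}\xi_1\xi_2,\qquad0<v\leq h\,r_{23}\xi_2\xi_3,\qquad0<z\leq r_{45}\xi_4\xi_5.
\end{equation}
Let $T=ur_{12}\xi_1\xi_2+vr_{23}\xi_2\xi_3$ and $\Xi=\xi_1^2+\xi_2^2+\xi_3^2$. By \eqref{eq:diag}, $\Xi\leq3+2T$. By (a) and $u^2+v^2<1$, we have $T\leq\frac14\xi_2(\xi_1^2+\xi_3^2)^{1/2}\leq\Xi/8$. Hence $\Xi\leq4$, and \eqref{eq:uvz} gives
$$u^2+v^2\leq T\leq\frac\epsilon{16}\,\xi_2^2(\xi_1^2+\xi_3^2)\leq\frac\epsilon4.$$

\emph{The centre of the chain is shrunk.} Suppose $\theta_{22}>x_0$, and decrease it to $x_0$ with $\Delta$ and the other diagonal entries fixed. Along the way, the derivative of $l$ in $\log\theta_{22}$ is at most $1-x_0s_{22}+T<\epsilon/2$. By \eqref{eq:x0} the move strictly increases $l_\Pen$, which is impossible. So $\theta_{22}\leq x_0$ and $\xi_2^2<1-\epsilon/12$. With \eqref{eq:uvz} this gives
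\begin{equation}\label{eq:under}
uv/h\leq(1-\epsilon/12)\,r_{12}r_{23}\,\xi_1\xi_3.
\end{equation}

\emph{The pair is comparable to the ends of the chain.} Put $y_i=\sqrt{\theta_{ii}}$. Each $y_i$ maximises $2\log y-\pen_D(y^2)-s_{ii}y^2+2g_iy$ over $y>0$, where $g_i=\sum_k\Delta_{ik}s_{ik}y_k$. Let $i\in\{1,3\}$, and let $j\in\{4,5\}$ have the larger $y_j$. Then $g_i\geq0$ and $g_j\leq s_{45}y_j$. If $y_j>y_i$, then comparing $y_i$ and $y_j$ in the two maximisations and adding gives
$$(s_{jj}-s_{ii})(y_i+y_j)\leq2(g_j-g_i)\leq2s_{45}y_j,$$
contrary to (d). So $y_j\leq y_i$, and (d) gives $\xi_4\xi_5\leq3\xi_1\xi_3$. In particular $z\leq3r_{45}\xi_1\xi_3\leq1/8$, because $r_{45}<1/48$ and $\xi_1\xi_3\leq2$.

\emph{The exchange.} Set $\Delta_{45}=0$ and $\Delta_{13}=z$. The determinant of the pair block of $R$ increases. That of the chain block is multiplied by $1-t$, where $t=(z^2+2uvz)/h\leq z/2$, so the block remains PD. Since $h\geq3/4$,
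$$\log(1-t)\geq-t-t^2\geq-2uvz/h-2z^2.$$
By \eqref{eq:like} and \eqref{eq:under}, the log-likelihood increases by at least
$$2z\big(r_{13}\xi_1\xi_3-uv/h-z-r_{45}\xi_4\xi_5\big)\geq2z\,\xi_1\xi_3\big\{r_{13}-(1-\epsilon/12)r_{12}r_{23}-6r_{45}\big\}.$$
This is positive by (c). The penalty is unchanged, so we have a contradiction.
\end{proof}

Inequality \eqref{eq:under} is the source of the failure. The fitted chain explains only part of the correlation between its ends, and the remainder looks like an edge. We next show that for $p\gg n$ almost none of any indirect correlation is explained.

\subsection{Far fewer observations than variables}

\begin{theorem}\label{thm:marginal}
Let $n\leq p-2$. With probability 1 the following holds for every scale invariant penalty and every maximiser of \eqref{eq:penlike}. Suppose the selected graph has maximum degree at most $d$, where $d\geq1$. Suppose also that there is a correlation matrix $\Gamma\succeq\mu I$, $\mu>0$, with $\abs{r_{ij}-\Gamma_{ij}}\leq\mu/(2d)$ for all $i,j$. Then for every selected pair $e$ and unselected pair $f$,
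$$\abs{r_f}\leq\abs{r_e}+\frac{64d^2n}{\mu^3p}.$$
\end{theorem}
\begin{proof}
Let $\alpha=1-c$. By Proposition \ref{prop:exist} and Lemma \ref{lem:first}, $0<\alpha\leq n/p$. Put $\tau^2=4\alpha/\mu$ and $\sigma=d^2\tau^2$. We may assume $64d^2n\leq\mu^3p$, since otherwise the claim is trivial. Then $\sigma\leq\mu^2/16\leq1/16$.

For any $i\neq j$ we have $(R^{-1})_{ii}\geq1/(1-\Delta_{ij}^2)$. Combining this with $(RR^{-1})_{ii}=1$ and Lemma \ref{lem:first},
\begin{equation}\label{eq:row}
\Delta_{ij}^2\leq(R^{-1})_{ii}-1=\sum_k\Delta_{ik}(R^{-1})_{ik}\leq\sum_k\Delta_{ik}r_{ik}\xi_i\xi_k=\xi_i^2-\alpha.
\end{equation}

We first show that the set $U=\{i:\xi_i>\tau\}$ is empty. Let $M_{ij}=r_{ij}R_{ij}$. By the Schur product theorem the entrywise product of $\Gamma$ and $R$ is at least $\mu I$. It differs from $M$ by at most $\mu/2$ in row sum norm, so $M\succeq\frac\mu2I$. Lemma \ref{lem:first} says that $\xi_i(M\xi)_i=\alpha$. For $j\notin U$ and $i\neq j$, \eqref{eq:row} gives $\abs{M_{ij}}\leq\xi_j\leq\tau$. Summing over $i\in U$,
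$$\alpha\abs U\geq\frac\mu2\sum_{i\in U}\xi_i^2-d\tau^2\sum_{i\in U}\xi_i\geq\Big(\frac\mu2-d\tau\Big)\sum_{i\in U}\xi_i^2\geq\frac\mu4\sum_{i\in U}\xi_i^2.$$
The right side exceeds $\alpha\abs U$ unless $U$ is empty.

Now \eqref{eq:row} gives $\abs\Delta_{\max}^2\leq d\tau^2\abs\Delta_{\max}$, so $\norm\Delta_\infty\leq\sigma$. It then gives $\alpha\leq\xi_i^2\leq\alpha+\sigma\max_k\xi_k^2$, and hence
$$\alpha\leq\xi_i^2\leq(1+2\sigma)\alpha\qquad\text{for all }i.$$
We also have $R^{-1}=I+\Delta+\Delta R^{-1}\Delta$ with $\abs{\Delta R^{-1}\Delta}_{\max}\leq2\sigma\abs\Delta_{\max}$. Applying \eqref{eq:off} to the largest entry of $\Delta$ gives $(1-2\sigma)\abs\Delta_{\max}\leq(1+2\sigma)\alpha$. So $\abs\Delta_{\max}\leq2\alpha$.

Let $z=\abs{\Delta_e}>0$. Set $\Delta_e$ to 0 and $\Delta_f$ to $\pm z$, with the sign of $r_f$. On the segment between the old and new matrices, $\norm\Delta_\infty\leq2\sigma\leq1/8$ and $\abs\Delta_{\max}\leq2\alpha$. So $R$ remains PD and $\abs{\Delta R^{-1}\Delta}_{\max}\leq5\sigma\alpha$. The function $\log\det(I-\Delta)+\frac12\norm\Delta_F^2$ has gradient $-I-\Delta R^{-1}\Delta$, and $\norm\Delta_F$ is the same at both ends. Four off-diagonal entries move by $z$, so $\log\det R$ decreases by at most $20\sigma\alpha z$. The log-likelihood cannot increase, and so
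$$2z\alpha\abs{r_f}-2z(1+2\sigma)\alpha\abs{r_e}-20\sigma\alpha z\leq0.$$
Thus $\abs{r_f}-\abs{r_e}\leq12\sigma\leq48d^2n/(\mu p)$, which implies the claim as $\mu\leq1$.
\end{proof}

Take $\Gamma=\Sigma_0$ for models with bounded degree and eigenvalues bounded away from 0, and let $p/n\to\infty$ and $n/\log p\to\infty$. Suppose some non-edge has an absolute marginal correlation exceeding that of some edge by a fixed margin. Then, with probability tending to 1, no scale invariant estimate has the true graph. One chain with correlations $0.6,0.6$ and one separate edge with correlation $0.3$ are enough.

\section{Bayesian methods and graph selection}\label{sec:Bayes}

Let $\delta_0$ be a point mass at 0 and let $w>0$. We consider the prior
\begin{equation}\label{eq:prior}
\Pi(d\Theta)=\mathbb I(\Theta\succ0)\prod_{i=1}^p\frac{d\theta_{ii}}{\theta_{ii}}\prod_{i<j}\big\{\delta_0(d\Delta_{ij})+w\,d\Delta_{ij}\big\}.
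\end{equation}
The posterior is proportional to $\exp\{\frac n2l(\Theta\mid S)\}\,\Pi(d\Theta)$. The prior is invariant under rescaling of the variables, and therefore so is the posterior on graphs. Propriety follows by the usual argument for invariant priors.

\begin{myprop}\label{prop:proper}
For all $n,p\geq1$ the posterior is proper with probability 1.
\end{myprop}
\begin{proof}
Let $A_t$ be the set of samples with every $s_{ii}\in[e^{-t},e^t]$. Under $\Theta$, the law of $(\theta_{ii}s_{ii})_{i\leq p}$ depends only on $\Delta$. By Fubini's theorem, $\int\mathbb P_\Theta(A_t)\prod_id\theta_{ii}/\theta_{ii}=(2t)^p$ for every $\Delta$. The prior on $\Delta$ is finite, so the marginal likelihood has a finite Lebesgue integral over each $A_t$. It is therefore finite almost everywhere.
\end{proof}

\begin{theorem}\label{thm:Bayes}
For each $\kappa\geq1$ there is a $C_0$ such that the following holds. Let $p\geq2$, $\Theta^*\in\mathcal M(\kappa,\beta)$, $N=\max\{n,p\}$ and $w=N^{-a}$. If
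\begin{equation}\label{eq:size}
a\geq C_0\qquad\text{and}\qquad n\geq C_0\,a\,\beta^{-2}\log N,
\end{equation}
then with probability at least $1-1/N$ the posterior probability of $G^*$ is at least $1-1/N$.
\end{theorem}

Comparing each $\Theta$ with $\Theta^*$ would lose a factor exponential in $p$, far more than the price of one wrong edge. We instead compare $\Theta$ with a matrix $\Theta'$ that has the true graph and differs from $\Theta$ on a limited set of entries. We show that every changed entry gains a power of $N$, and then sum over the possible sets. This has the shape of the Peierls argument in statistical physics. The unbounded part of the likelihood is separated out as an exact likelihood ratio, whose integral can be controlled although its supremum cannot.

By invariance we assume from now on that $\Sigma^*=\Sigma_0$. A \emph{position} is a pair $i\leq j$. A symmetric matrix is supported on a set of positions if its other upper triangular entries vanish. Let $E_G$ consist of the edges of $G$ and the diagonal positions, and let $E=E_{G^*}$. Put
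$$\epsilon_n=\sqrt{\log N/n},\qquad\eta=\gamma\epsilon_n,\qquad d=\kappa^2/\beta.$$
Constants $C$ depend only on $\kappa$ and may change from line to line. The constant $\gamma$ is taken large in terms of $\kappa$, and then $C_0$ is taken large in terms of $\kappa$ and $\gamma$. By \eqref{eq:size} we may thus assume that $N$ is large and
\begin{equation}\label{eq:const}
d\eta\leq1/\gamma,\qquad a\geq\gamma^3,\qquad ad^2\log N\leq n/\gamma.
\end{equation}

The matrix $e_ie_i^\top\Theta^*$ vanishes wherever $\Theta^*$ does, and $\mathcal H$ maps it to a restriction of $\Sigma^*e_ie_i^\top$. As $\mathcal H^{-1}$ is symmetric, its $\ell_1$ operator norm is at most $\kappa$. It follows that $\norm{\Theta^*}_\infty\leq\kappa^2$, so the eigenvalues of $\Theta^*$ lie in $[\kappa^{-1},\kappa^2]$. Also $\theta^*_{ii}\geq1$, so $\abs{\theta^*_{ij}}\geq\beta$ on $E$. Each row of $\Theta^*$ therefore has at most $d$ non-zero entries.

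\subsection{Repairing a precision matrix}

\begin{lemma}\label{lem:repair}
For every $\Theta\succ0$ there is a $\Theta'\succ0$ supported on $E$ with the following properties, where $\Sigma'=(\Theta')^{-1}$, $D=\Theta-\Theta'$ and $J$ is the set of positions at which $D$ is non-zero.
\begin{enumerate}[label=(\roman*)]
\item $\abs{\Theta'-\Theta^*}_{\max}\leq C\eta$, $\ \abs{\Sigma'-\Sigma^*}_{\max}\leq C\eta$ and $\norm{\Sigma'-\Sigma^*}_\infty\leq Cd\eta$.
\item On $J\cap E$ we have $\Sigma'_{ij}=\Sigma^*_{ij}$ and $\abs{D_{ij}}\geq\eta/C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Theta'$ maximise
$$l(\Theta'\mid\Sigma^*)-\eta^2\,\#\{i\leq j:\theta'_{ij}\neq\theta_{ij}\}$$
over PD matrices supported on $E$. This function is upper semicontinuous with compact upper level sets, so a maximiser exists. Entries in $J\cap E$ can be varied without increasing the count. This gives $\Sigma'_{ij}=\Sigma^*_{ij}$ on $J\cap E$.

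Let $b=\{i,j\}$ for a position in $E$. Adding $(\Sigma^*_{bb})^{-1}-(\Sigma'_{bb})^{-1}$ to the block $\Theta'_{bb}$ keeps the matrix PD and changes at most three positions. It increases $l(\cdot\mid\Sigma^*)$ by $\sum(\lambda-1-\log\lambda)$, summed over the eigenvalues of $(\Sigma'_{bb})^{-1}\Sigma^*_{bb}$. This sum is therefore at most $3\eta^2$, and so $\abs{\Sigma'_{ij}-\Sigma^*_{ij}}\leq C_1\eta$ on $E$ for an absolute constant $C_1$.

To obtain (i) we use an expansion as in \citet{Ravikumar}. For $t\in[0,1]$, let $\Theta_t$ maximise $l(\cdot\mid(1-t)\Sigma^*+t\Sigma')$ over PD matrices supported on $E$. This is a continuous path from $\Theta^*$ to $\Theta'$, and $\Theta_t^{-1}-\Sigma^*=t(\Sigma'-\Sigma^*)$ on $E$. Let $U=\Theta_t-\Theta^*$ and $u=\abs U_{\max}$. When $\kappa du\leq1/2$,
$$\Theta_t^{-1}-\Sigma^*=\sum_{k\geq1}(-\Sigma^*U)^k\Sigma^*.$$
The $k$th term has entries at most $\kappa^2u(\kappa du)^{k-1}$ and row sums at most $\kappa(\kappa du)^k$. On $E$ the first term is $-\mathcal HU$, so $u\leq\kappa(C_1\eta+2\kappa^3du^2)$. By \eqref{eq:const} this excludes $u=2\kappa C_1\eta$. By continuity $u<2\kappa C_1\eta$ along the whole path, and the series gives the rest of (i).

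Finally, suppose $\abs{D_{ij}}\leq\eta$ at a position in $J\cap E$, and replace $\theta'_{ij}$ by $\theta_{ij}$. The derivative of $l(\cdot\mid\Sigma^*)$ in this entry vanishes at $\Theta'$, and the eigenvalues stay above $1/(2\kappa)$. So $l(\cdot\mid\Sigma^*)$ decreases by at most $CD_{ij}^2$ while the count drops by one. Hence $CD_{ij}^2\geq\eta^2$.
\end{proof}

We call any such $\Theta'$ a \emph{repair} of $\Theta$ on $J$. By (i) and \eqref{eq:const},
\begin{equation}\label{eq:prime}
\norm{\Theta'-\Theta^*}_\infty\leq C/\gamma,\quad\norm{\Theta'}_\infty\leq2\kappa^2,\quad\theta'_{ii}\geq1/2,\quad\abs{\theta'_{ij}}\geq\beta/2\ \text{ on }E.
\end{equation}
So $\Theta'$ has graph $G^*$, and $J$ contains every wrong edge of $\Theta$. By (ii) and strict concavity of $l$, the repair is determined by $J$ and the entries of $\Theta$ on $E\setminus J$.

We split any symmetric $D$ as $D=B+K$, where
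$$\bar B=\min(\bar D,1),\qquad\bar K=\max(\bar D-I,0),\qquad Q=\norm{\bar B}_F^2,$$
and the minimum and maximum are applied to eigenvalues. Then $K\succeq0$, $\mathrm{rank}(K)\leq Q$, $B\preceq\Theta^*$ and $\norm B_F^2\leq CQ$. For a repair, $\bar D\succeq-2I$ by \eqref{eq:prime}. The next lemma shows that $K$, however large, cannot affect many true edges unless $Q$ is large or there are many false edges.

\begin{lemma}\label{lem:count}
Let $\Theta'$ be a repair of $\Theta$ on $J$. Suppose the graph of $\Theta$ has $k$ edges outside $G^*$ and misses $m$ edges of $G^*$. For $0<\tau\leq1/d$ and any symmetric $M$,
\begin{equation}\label{eq:lowrank}
\sum_{i,j}\abs{M_{ij}}\min\{\abs{K_{ij}},\tau\}\leq C\norm M_\infty\big(Q+\tau\sqrt{Qk}\big).
\end{equation}
Moreover $\abs J\leq CQ/\eta^2+2k$ and $m\leq Cd^2Q+k/4$.
\end{lemma}
\begin{proof}
Let $t_i=\min\{K_{ii},\tau\}$ and $T=\sum_it_i$. Shrink the rows and columns of $K$ to obtain a positive semidefinite $\tilde K$ with diagonal $(t_i)$. It has rank at most $Q$, so $T^2\leq Q\norm{\tilde K}_F^2$. Also $\tilde K_{ij}^2\leq\min\{K_{ij}^2,t_it_j\}$. The entries in $E$ therefore contribute at most $d\tau T\leq T$ to $\norm{\tilde K}_F^2$, and the false edges at most $2k\tau^2$. At all other entries $K=-B$. Hence
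$$T^2\leq Q(T+2k\tau^2+CQ),$$
and so $T\leq C(Q+\tau\sqrt{Qk})$. Since $\abs{K_{ij}}\leq\max\{K_{ii},K_{jj}\}$, we have $\min\{\abs{K_{ij}},\tau\}\leq t_i+t_j$. This proves \eqref{eq:lowrank}.

If $\abs{D_{ij}}\geq\tau$, then $\abs{B_{ij}}\geq\tau/2$ or $\abs{K_{ij}}\geq\tau/2$. Taking $M$ to be the indicator of $E$, the number of positions in $E$ with $\abs{D_{ij}}\geq\tau$ is at most
$$CQ/\tau^2+C\sqrt{Qk}/\tau\leq CQ/\tau^2+k/4.$$
The last two claims follow by taking $\tau=\eta/C$, using Lemma \ref{lem:repair}(ii), and $\tau=1/(2d)\leq\beta/2$, using \eqref{eq:prime}.
\end{proof}

\subsection{Uniform control of the sample}

For symmetric $D$ define the likelihood ratio of $\Theta^*+K$ against $\Theta^*$,
$$\mathcal L(D)=\exp\Big\{\frac n2\big(\log\det(I+\bar K)-\ip SK\big)\Big\}.$$
For a set of positions $J_1$, define a measure $\nu_{J_1}$ on symmetric matrices $Y$ supported on $J_1$ as follows. Each diagonal entry in $J_1$ has density $\min\{1,1/Y_{ii}\}$ on $(0,\infty)$. Put $v_i=Y_{ii}$ if $(i,i)\in J_1$ and $v_i=2\kappa^2$ otherwise. Given the diagonal, the off-diagonal entries in $J_1$ are independent and uniformly distributed on $[-\sqrt{v_iv_j},\sqrt{v_iv_j}]$. Finally the measure is restricted to $Y+4\kappa^2I\succ0$.

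\begin{lemma}\label{lem:sample}
With probability at least $1-N^{-2}$ we have $\abs{S-\Sigma^*}_{\max}\leq1/2$, and the following hold for every non-empty set of positions $J$.
\begin{enumerate}[label=(\roman*)]
\item If $D$ is supported on $J$ and $\bar D\succeq-2I$, then $\ip{\Sigma^*-S}{B}\leq C\big(\epsilon_n\sqrt{\abs JQ}+\epsilon_n^2\abs J\big)$.
\item If $D$ is supported on $J$ and $\abs D_{\max}\leq N^{10}$, then $\mathcal L(D)\leq N^{C\abs J}$.
\item If $J_1\subseteq J$, and $V$ is symmetric and supported on $J$ with $\norm V_\infty\leq2\kappa^2$, then
$$\int\mathcal L(Y-V)\,\nu_{J_1}(dY)\leq N^{C\abs J}.$$
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:chaos}, the event $\mathcal A=\{\abs{S-\Sigma^*}_{\max}\leq1/2\}$ fails with probability $O(N^{-3})$. On $\mathcal A$ we have $\norm S_F\leq2N$. There are at most $N^{2j}$ sets $J$ of size $j$. We use the fact that a Lipschitz function applied to the eigenvalues of a symmetric matrix is Lipschitz in the Frobenius norm, with the same constant.

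(i) Fix $J$ of size $j$. The entries of $(\bar D+3I)^{-1}$ lie in $[-1,1]$. Each is a ratio of polynomials of degree at most $p$ in the $j$ entries of $D$, with positive denominator. Classify the matrices $D$ by comparing each of these entries with each multiple of $N^{-3}$ in $[-1,1]$. This uses the signs of at most $3N^5$ polynomials, so by Warren's bound there are at most $N^{7j}$ classes.

Now $\bar B$ is obtained from $(\bar D+3I)^{-1}$ by the function $\min\{1/x-3,1\}$, which has Lipschitz constant 16. So within a class $\bar B$ varies by at most $16N^{-2}$ in Frobenius norm. On $\mathcal A$ this changes $\ip{\Sigma^*-S}B$ by at most $C/N\leq C\epsilon_n^2$. Apply \eqref{eq:chaos} with $t=12j\log N$ to one $B$ from each class, noting that $\norm{\bar B}\leq2$. The total failure probability is $O(N^{-3})$.

(ii) On $\mathcal A$, changing each entry of $D$ by at most $N^{-3}$ changes $K$ by at most $CN^{-2}$ in Frobenius norm, and hence changes $\log\mathcal L(D)$ by at most $C$. So it is enough to consider $D$ with entries in $N^{-3}\mathbb Z$. There are at most $N^{C\abs J}$ of these and each has $\mathbb E\,\mathcal L(D)=1$. Markov's inequality and a union bound give the claim, with failure probability $O(N^{-3})$.

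(iii) In the same way, after rounding $V$ towards 0, there are at most $N^{C\abs J}$ choices of $(J_1,V)$. So it is enough to show that for each of them
\begin{equation}\label{eq:mean}
\int\mathbb E\big[\mathbb I(\mathcal A)\,\mathcal L(Y-V)\big]\,\nu_{J_1}(dY)\leq N^{C\abs J}.
\end{equation}
This needs an argument because $\nu_{J_1}$ can have infinite mass.

Let $D=Y-V$. The integrand is the probability of $\mathcal A$ under the precision matrix $\Theta^*+K$. On $\mathcal A$ every $s_{ii}\geq1/2$, so by Markov's inequality this probability is at most $2\min_i\{(\Theta^*+K)^{-1}\}_{ii}$. Put $Y^+=Y+4\kappa^2I$. Then $0\prec Y^+\preceq K+CI\preceq C(\Theta^*+K)$. Let $\lambda$ be the smallest eigenvalue of $Y^+$ after rescaling to unit diagonal. Then $\{(Y^+)^{-1}\}_{ii}\leq1/(\lambda Y^+_{ii})$. A probability is at most its square root, so the integrand in \eqref{eq:mean} is at most
$$C\lambda^{-1/2}\big(1+\max_iY_{ii}\big)^{-1/2}.$$

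Suppose $J_1$ has $j_0$ diagonal and $j_1$ off-diagonal positions. Given the diagonal, the permitted off-diagonal entries form a convex set containing 0. After shrinking this set by a factor $1-s$ we have $\lambda>s$ on it. So $\{\lambda\leq s\}$ has conditional measure at most $1-(1-s)^{j_1}\leq j_1s$ for $0<s<1$, and the conditional integral of $\lambda^{-1/2}$ is at most $1+j_1$. If $j_0\geq1$, the remaining integral is at most
$$\Big(\int_0^\infty\min\{1,1/x\}(1+x)^{-1/(2j_0)}\,dx\Big)^{j_0}\leq(1+2j_0)^{j_0}.$$
This proves \eqref{eq:mean}.
\end{proof}

\subsection{The gain from a repair}

In the coordinates $\theta_{ij}$ the prior density is large where diagonal entries are small. To allow for this, let $\Lambda=\sum_i\log^+(\theta'_{ii}/\theta_{ii})$, where $\log^+=\max\{\log,0\}$.

\begin{lemma}\label{lem:gain}
On the event of Lemma \ref{lem:sample}, every $\Theta\succ0$ with a repair $\Theta'$ on a non-empty set $J$ satisfies
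$$w^{k-m}\exp\Big\{\frac n2\big(l(\Theta\mid S)-l(\Theta'\mid S)\big)+2d\Lambda\Big\}\leq N^{-\gamma\abs J}\mathcal L(D),$$
with $k$ and $m$ as in Lemma \ref{lem:count}.
\end{lemma}
\begin{proof}
\emph{Removing the large eigenvalues.} Write $A=\overline{\Theta'}=I+F$, so that $\norm F\leq C/\gamma$. Let $W=(I+\bar K/2)^{-1/2}$. Checking each eigenvalue of $\bar D$ shows that $W(I+\bar D)W=I+\bar B$. Hence
$$\Omega:=W\bar\Theta W=A+\bar B+F',\qquad F'=WFW-F.$$
The matrix $\Omega$ is PD with $\norm\Omega\leq3$. As $W-I$ has rank at most $Q$, the matrix $F'$ has rank at most $2Q$, and $\norm{F'}\leq C/\gamma$. Let $\lambda_1,\dots,\lambda_p\in(0,6]$ be the eigenvalues of $A^{-1}\Omega$, and put
$$\Phi=\sum_i(\lambda_i-1-\log\lambda_i).$$
Then $\Phi\geq\frac1{12}\sum_i(\lambda_i-1)^2\geq\norm{\bar B+F'}_F^2/C\geq Q/C$. Also
\begin{align*}
\log\det\Theta-\log\det\Theta'&=\log\det(I+\bar K/2)+\ip{A^{-1}}{\bar B+F'}-\Phi\\
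&\leq\log\det(I+\bar K)+\ip{\Sigma'}B+CQ/\gamma-\Phi.
\end{align*}
Subtracting $\ip SD=\ip SB+\ip SK$ gives
\begin{equation}\label{eq:split}
l(\Theta\mid S)-l(\Theta'\mid S)\leq\frac2n\log\mathcal L(D)+\ip{\Sigma'-\Sigma^*}B+\ip{\Sigma^*-S}B+CQ/\gamma-\Phi.
\end{equation}

\emph{The two linear terms.} By Lemma \ref{lem:repair}, positions in $J\cap E$ contribute nothing to $\ip{\Sigma'-\Sigma^*}B$, and the $k$ false edges contribute at most $C\eta\sqrt{Qk}$. Outside $J$ we have $B=-K$, and so $\abs{B_{ij}}\leq dB_{ij}^2+\min\{\abs{K_{ij}},1/d\}$. Using \eqref{eq:lowrank} with $\tau=1/d$ and $M=\Sigma'-\Sigma^*$,
$$\ip{\Sigma'-\Sigma^*}B\leq Cd\eta Q+C\eta\sqrt{Qk}\leq CQ/\gamma+\Phi/4+C\eta^2k.$$
By Lemma \ref{lem:count}, $\epsilon_n^2\abs J\leq C(Q+\eta^2k)/\gamma^2$. So Lemma \ref{lem:sample}(i) gives $\ip{\Sigma^*-S}B\leq C(Q+\eta^2k)/\gamma$. For $\gamma$ large, \eqref{eq:split} becomes
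\begin{equation}\label{eq:half}
\frac n2\big(l(\Theta\mid S)-l(\Theta'\mid S)\big)\leq\log\mathcal L(D)-\frac n4\Phi+C\gamma^2k\log N.
\end{equation}

\emph{Small diagonal entries.} Since $\norm{\Sigma^*}\leq\kappa$, $\norm W\leq1$ and $\norm{A^{-1}}\leq2$, the ordered eigenvalues of $\Theta$ are at least the ordered values $\lambda_i/(2\kappa)$. Let $x_1=1/(2e\kappa)$. The function $\log^+(x_1/x)$ is convex, and the diagonal of $\Theta$ is majorised by its eigenvalues. Hence
$$\sum_i\log^+(x_1/\theta_{ii})\leq\sum_i\log^+\frac1{e\lambda_i}\leq\Phi.$$
Next, $\log^+(\theta'_{ii}/\max\{\theta_{ii},x_1\})$ vanishes unless $D_{ii}<0$. In that case $(i,i)\in J$ and it is at most $\abs{D_{ii}}/x_1\leq\abs{B_{ii}}/x_1$, because $K_{ii}\geq0$. Together these give $\Lambda\leq\Phi+C\sqrt{\abs J\Phi}$. As $d^2\leq n/\gamma$,
\begin{equation}\label{eq:Lambda}
2d\Lambda\leq\frac n8\Phi+\abs J.
\end{equation}

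\emph{Collecting terms.} Lemma \ref{lem:count} and \eqref{eq:const} give
$$am\log N\leq\frac{CnQ}\gamma+\frac a4k\log N,\qquad(\gamma+1)\abs J\log N\leq\frac{CnQ}\gamma+4\gamma k\log N.$$
By \eqref{eq:half} and \eqref{eq:Lambda}, the logarithm of the left side of the claimed inequality exceeds that of the right side by at most
$$-\frac n8\Phi+\frac{CnQ}\gamma+\Big(C\gamma^2-\frac34a\Big)k\log N.$$
This is not positive for $\gamma$ large, since $\Phi\geq Q/C$ and $a\geq\gamma^3$.
\end{proof}

\subsection{Summing over graphs}

\begin{proof}[Proof of Theorem \ref{thm:Bayes}]
We work on the event of Lemma \ref{lem:sample}. On matrices with graph $G$, the unnormalised posterior has density
$$f_G(\Theta)=w^{\abs G}\exp\Big\{\frac n2l(\Theta\mid S)\Big\}\prod_{(i,j)\in E_G}(\theta_{ii}\theta_{jj})^{-1/2}$$
with respect to Lebesgue measure on the entries in $E_G$. Let $Z_G$ be its integral. By Proposition \ref{prop:proper} we may assume $0<Z_{G^*}<\infty$.

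Fix $G\neq G^*$ and a set $J$ containing all wrong edges of $G$. Let $Z_{G,J}$ be the integral of $f_G$ over those $\Theta$ that have a repair on $J$. By Lemma \ref{lem:repair}, $Z_G\leq\sum_JZ_{G,J}$. We split the entries of such a $\Theta$ into the vector $y$ of entries in $E_G\setminus J=E\setminus J$ and the matrix $Y$ of entries in $J_1=E_G\cap J$. The repair $\Theta'$ is a function of $y$ alone. Let $V$ be $\Theta'$ with its entries outside $J$ set to 0. Then $D=Y-V$ and $\norm V_\infty\leq2\kappa^2$. Also $Y=\Theta-\Theta'+V\succ-4\kappa^2I$.

We compare the product in $f_G(\Theta)$ with that in $f_{G^*}(\Theta')$. The factors from $E\setminus J$ have ratio at most $e^{d\Lambda}$. Each factor of $f_{G^*}(\Theta')$ from $E\cap J$ is at least $1/(2\kappa^2)$. By Lemma \ref{lem:gain},
$$\frac{f_G(\Theta)}{f_{G^*}(\Theta')}\leq C^{\abs J}N^{-\gamma\abs J}\,\mathcal L(Y-V)\ e^{-d\Lambda}\prod_{(i,j)\in J_1}(\theta_{ii}\theta_{jj})^{-1/2}.$$
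Here $e^{-d\Lambda}\leq\prod_{(i,i)\in J}2\min\{\theta_{ii},1\}$. Also $\abs{\theta_{ij}}\leq\sqrt{\theta_{ii}\theta_{jj}}$, and $\theta_{ii}\in[1/2,2\kappa^2]$ when $(i,i)\notin J$. So $e^{-d\Lambda}$ times the final product is at most $C^{\abs J}$ times the density of $\nu_{J_1}$ at $Y$. By Lemma \ref{lem:sample}(iii), for each $y$ the integral of $f_G$ over the relevant $Y$ is at most
\begin{equation}\label{eq:fibre}
N^{(C-\gamma)\abs J}f_{G^*}(\Theta').
\end{equation}

Now keep $y$ fixed and move each entry of $\Theta'$ in $E\cap J$ by at most $1/n$. The matrix moves by at most $d/n$ in spectral norm, so its eigenvalues stay above $1/(2\kappa)$. Each partial derivative of $\log f_{G^*}$ is then at most $Cn$ in absolute value. The integral of $f_{G^*}$ over the entries in $E\cap J$ is therefore at least $N^{-C\abs J}f_{G^*}(\Theta')$, where an integral over no entries means the value itself. Combining this with \eqref{eq:fibre} and integrating over $y$,
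$$Z_{G,J}\leq N^{(C-\gamma)\abs J}Z_{G^*}.$$
The constant $C$ does not depend on $\gamma$, so we may take $\gamma\geq C+5$. Every such $J$ is non-empty, and there are at most $(2N^2)^j$ pairs $(G,J)$ with $\abs J=j$. Hence
$$\sum_{G\neq G^*}\frac{Z_G}{Z_{G^*}}\leq\sum_{j\geq1}(2N^{-3})^j\leq\frac1N.$$
This completes the proof.
\end{proof}

Theorems \ref{thm:fail} and \ref{thm:Bayes} apply to the same models. Fix $\epsilon\in(0,1)$ and take $\kappa=3$ and $a=C_0$. For all $n$ between a constant multiple of $\log p$ and $(1-\epsilon)p$, the posterior recovers every graph in $\mathcal M(3,10^{-4}\epsilon^2)$ with high probability. No estimate of the form \eqref{eq:penlike} does so.

\section{Positive definite sample covariance}\label{sec:PD}

We end by showing that the obstacle in Theorem \ref{thm:fail} disappears as soon as $S$ is PD, so that no diagonal penalty is needed.

\begin{myprop}\label{prop:L0}
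Under the conditions of Theorem \ref{thm:Bayes}, suppose also that $n\geq p$. Let $\pen_D=0$ and let $P$ be $2a\log N/n$ times the number of edges. With probability at least $1-1/N$, a maximiser of \eqref{eq:penlike} exists and every maximiser has graph $G^*$.
\end{myprop}
\begin{proof}
With probability 1 the matrix $S$ is PD. Then $l_\Pen$ is upper semicontinuous with compact upper level sets, so a maximiser $\Theta$ exists. The penalty is scale invariant, so we again take $\Sigma^*=\Sigma_0$.

Each $(S^{-1})_{ii}$ is distributed as $n\theta^*_{ii}/\chi^2_{n-p+1}$, and $\mathbb P(\chi^2_{n-p+1}\leq N^{-6})\leq N^{-3}$. So $\tr(S^{-1})\leq\kappa^2N^8$ with probability at least $1-N^{-2}$. Lemma \ref{lem:first} with $c=0$ gives $\tr(S\Theta)=p$, and hence $\norm\Theta\leq\kappa^2N^9$.

Let $\Theta'$ be a repair of $\Theta$ on $J$, so that $\abs D_{\max}\leq N^{10}$. If $J$ is non-empty, then Lemmas \ref{lem:gain} and \ref{lem:sample}(ii) give
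$$\exp\Big\{\frac n2\big(l_\Pen(\Theta\mid S)-l_\Pen(\Theta'\mid S)\big)\Big\}\leq N^{(C-\gamma)\abs J}<1.$$
This is impossible for a maximiser. So $\Theta=\Theta'$, which has graph $G^*$.
\end{proof}

\end{document}
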